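\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\ox{\bar{x}}
\def\ov{\bar{v}}
\def\HV{\widehat V}
\def\vol{\mathop{\rm vol}}
\def\cN{\mathcal{N}}
\def\h{\hfill$\triangle$\vspace*{0.05in}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf OPTIMAL PROJECTION COMPLEXITY\\ OF THE GENERALIZED HERON PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} The generalized Heron problem asks for a point of a given set that minimizes the sum of the distances to $n$ given target sets. We determine how many projections are needed to solve it when the sets are closed and convex and each target has dimension at most $k$. In any Hilbert space and for any such constraint set, $O((k+1)\ln(1/\ve))$ rounds of projections give accuracy $\ve$, whatever the number and the mutual position of the targets. For small $\ve$ no deterministic method does better, even with two targets. The upper bound extends to minimal time functions with curved dynamics, to targets that are only close to low-dimensional ones, and to targets that are curved in all but $k$ directions and separated from the constraint. A variant of the algorithm runs in time linear in $n$ and in the ambient dimension.}

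\section{Introduction and Problem Formulation}

Heron's problem is to find the point of a line with the least total distance to two given points. Mordukhovich, Nam and Salinas \cite{mns1,mns2} replaced the line and the points by closed sets. In \cite{mns2} they also replaced the distance by the {\em minimal time function}
\begin{equation*}
T^F_Q(x):=\inf\big\{t\ge0\;\big|\;Q\cap(x+tF)\ne\emptyset\big\},
\end{equation*}
whose {\em dynamics} $F$ is a closed bounded convex neighborhood of the origin. We study the convex case of their {\em generalized Heron problem}, in the weighted form
\begin{equation}\label{heron}
\mbox{minimize }\;T(x):=\sum_{i=1}^n\mu_iT^F_{\Omega_i}(x)\;\mbox{ subject to }\;x\in\Omega.
\end{equation}
Throughout the paper the {\em constraint} $\Omega$ and the {\em targets} $\Omega_i$ are nonempty closed convex subsets of a real Hilbert space $X$, the weights $\mu_i\ge0$ sum to one, and the set $S$ of optimal solutions is nonempty. The optimal value is denoted by $\HV$. If $F$ is the closed unit ball $\B$, then $T^F_Q(x)$ is the distance $d(x;Q)$.

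Given a starting point $x_1\in X$, a positive number $R\ge d(x_1;S)$ and $\ve\in(0,1/2]$, we look for an {\em $\ve$-solution}, that is, a point
\begin{equation*}
\hat x\in\Omega\;\mbox{ with }\;T(\hat x)-\HV\le\ve R.
\end{equation*}
The sets are accessed through projections. A {\em round} consists of one minimal time projection onto each target and one metric projection onto $\Omega$. This is the cost of one iteration of the subgradient algorithm of \cite{mns2}. Our question is how many rounds an $\ve$-solution requires.\vspace*{0.05in}

The general bounds known so far are of two kinds. Those of the first kind are free of the dimension but polynomial in $1/\ve$. The subgradient algorithm, still in use for recent variants of the problem \cite{ncp}, takes $O(\ve^{-2})$ rounds with suitable steps, and smoothing with acceleration gives $O(\ve^{-1})$; see \cite{nars}. The majorization method of Chi and Lange \cite{cl} and splitting methods such as \cite{bh} perform well in practice but come with no uniform linear rate. Bounds of the second kind are logarithmic in $1/\ve$ but grow with the size of the problem. Cutting-plane methods in $\R^m$ take $O(m\ln(1/\ve))$ rounds \cite{ny}. Their refinement for decomposable functions \cite{djlpy} pays for the dimension of every block, and so for that of $\Omega$. Interior-point methods for sums of norms \cite{xy} need explicit data, and their iteration bounds contain the factor $\sqrt n$.

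The closest earlier result is that of Cohen, Lee, Miller, Pachocki and Sidford \cite{clmps}. When the targets are points, $F=\B$ and $\Omega=\R^m$, their randomized algorithm reaches relative error $\ve$ in time $O(nm\ln^3(n/\ve))$. We know of no comparable result for segments as targets, or for points with a general convex constraint.\vspace*{0.05in}

We show that the complexity is governed by the {\em dimension of a single target}. Let $F=\B$, and let each $\Omega_i$ lie in its own given affine subspace of dimension at most $k$. Then the worst-case number of rounds used by the best deterministic algorithm is
\begin{equation}\label{main}
\Theta\big((k+1)\ln(1/\ve)\big),
\end{equation}
with absolute constants. The upper bound (Corollary~\ref{lowdim}) holds for all $\ve$, and the lower bound (Theorem~\ref{lower}) holds for $\ve\le2^{-34}(k+1)^{-8}$. Some restriction of this type is necessary in view of the $O(\ve^{-1})$ bound above. We assume no uniqueness of solutions, no error bound and no separation of the sets. The targets together may span a space of dimension $n(k+1)-1$ and $\Omega$ may be infinite-dimensional, so the problem does not reduce to a fixed small subspace.

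The upper bound rests on a new term in the Fej\'er inequality for the smoothed Weiszfeld step. The term says that a step which makes little progress toward a solution reveals an affine subspace of dimension at most $2k+2$ passing near that solution. We run a cutting-plane method in this subspace, replace the subspace whenever the accuracy doubles, and carry the information from the old cuts over to the new subspace. Related ideas appear in approximation algorithms: an approximate median lies in the span of a few data points \cite{bhi}, and the dimension of the individual sets controls Helly-type bounds for intersecting balls \cite{gls}. The sizes obtained there are polynomial in $1/\ve$.\vspace*{0.05in}

Section~2 collects the tools we need, including a lemma that merges many affine subspaces into one. Section~3 proves the localization inequality. Section~4 presents the algorithm, its complexity and several extensions, one of which covers the smallest intersecting ball problem proposed at the end of \cite{mns2}. Section~5 proves the lower bound. Section~6 gives an implementation that uses only linear algebra.

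A {\em flat} is a finite-dimensional affine subspace of $X$. For a flat $Z$ we write $\B_Z$ for the closed unit ball of the linear subspace parallel to $Z$, and $\vol$ for Lebesgue measure in $Z$. The metric projection onto a closed convex set $Q$ is $\Pi(\cdot;Q)$, and $T_i:=T^F_{\Omega_i}$.

\section{Tools of Convex Analysis and Geometry}

Let $\rho_F(z):=\inf\{t\ge0\,|\;z\in tF\}$ be the Minkowski gauge of $F$, and put $\psi(z):=\frac12\rho_F(-z)^2$. Then
\begin{equation}\label{infconv}
\tfrac12T_i(x)^2=\inf\big\{\psi(x-\omega)\;\big|\;\omega\in\Omega_i\big\}.
\end{equation}
Given $\kappa\ge1$, we call the dynamics {\em $\kappa$-curved} if $\psi$ is differentiable and
\begin{equation}\label{curved}
\tfrac12\|z'-z\|^2\le\psi(z')-\psi(z)-\la\nabla\psi(z),z'-z\ra\le\tfrac\kappa2\|z'-z\|^2\;\mbox{ for all }\;z,z'\in X.
\end{equation}
The ball $\B$ is $1$-curved. In $\R^m$, every $F$ with a $C^2$ boundary of positive curvature is $\kappa$-curved for some $\kappa$ after a dilation, which only multiplies $T$ by a constant. No symmetry of $F$ is needed. We assume \eqref{curved} everywhere except in Example~\ref{diamond}, which shows that it cannot simply be dropped.

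By strong convexity, the infimum in \eqref{infconv} is attained at a unique point $\omega=\Pi^F_{\Omega_i}(x)$, the {\em minimal time projection}. With $z:=x-\omega$, the optimality of $\omega$ and Euler's identity for $\psi$ give
\begin{equation}\label{opt}
\la\nabla\psi(z),\omega'-\omega\ra\le0\;\mbox{ for all }\;\omega'\in\Omega_i,\qquad\la\nabla\psi(z),z\ra=2\psi(z)=T_i(x)^2.
\end{equation}

The method of centers of gravity of Levin and Newman (see \cite{ny}) is based on the following result from \cite{gr}.

\begin{Theorem}\label{grunbaum}{\bf (Gr\"unbaum's inequality).} Let $W$ be a convex body in $\R^q$, and let $H$ be a closed half-space whose boundary contains the centroid of $W$. Then $\vol(W\cap H)\le(1-1/e)\vol W$.
\end{Theorem}

The next lemma replaces an average of distances to many flats by the distance to one flat. Its proof adapts the shrinking step of Liberty's frequent directions algorithm \cite{lib}.

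\begin{Lemma}\label{merge}{\bf (merging flats).} Let $E_1,\ldots,E_M$ be flats of dimension at most $\ell$, where $\ell\ge1$, and let $p_1,\ldots,p_M\ge0$ sum to one. Then there is a flat $Z$ of dimension at most $2\ell$ such that
\begin{equation*}
d(y;Z)\le2\sum_{a=1}^Mp_a\,d(y;E_a)\;\mbox{ for all }\;y\in X.
\end{equation*}
In $\R^m$ it can be computed with $O(Mm\ell^2)$ operations and $M$ diagonalizations of symmetric matrices of order at most $3\ell$.
\end{Lemma}
{\bf Proof.} Write $y-\Pi(y;E_a)=(I-P_a)y-b_a$, where $P_a$ is an orthogonal projector of rank at most $\ell$. We process the flats one at a time and let $\pi$ be the total weight processed so far. We maintain a number $\alpha\ge0$, a vector $b$, and a self-adjoint operator $B$ of rank at most $2\ell$ with $0\preceq B\preceq\alpha I$, such that
\begin{equation}\label{inv}
\|(\alpha I-B)y-b\|\le\sum_{a\ {\rm processed}}p_a\,d(y;E_a)\;\mbox{ for all }\;y,\qquad{\rm tr}\,B+2\ell(\pi-\alpha)\le\ell\pi.
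\end{equation}
Initially $\alpha$, $B$ and $b$ are zero.

To process $E_a$, add $p_a$, $p_aP_a$ and $p_ab_a$ to $\alpha$, $B$ and $b$, respectively. This preserves all the requirements, except that the rank may grow to $3\ell$. Let $\beta$ be the $(2\ell+1)$st largest eigenvalue of $B$, with $\beta=0$ if the rank is at most $2\ell$. Put $\alpha':=\alpha-\beta$, and let $B'$ be the positive part of $B-\beta I$. Then $B'$ has rank at most $2\ell$, and ${\rm tr}\,B'\le{\rm tr}\,B-2\ell\beta$. On an eigenvector of $B$ with eigenvalue $\lambda$, the operator $\alpha'I-B'$ acts as multiplication by
\begin{equation*}
\min\{\alpha-\lambda,\alpha-\beta\}\in[0,\alpha-\lambda].
\end{equation*}
Hence $0\preceq\alpha'I-B'=C(\alpha I-B)$ for an operator $C$ that is a function of $B$ and has norm at most one. The triple $(\alpha',B',Cb)$ therefore meets all the requirements. If $B$ is stored in an orthonormal basis of its range, this update costs $O(m\ell^2)$ operations and one diagonalization.

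At the end $\pi=1$, so \eqref{inv} gives $\alpha\ge1/2$. Let $Z:=b/\alpha+{\rm range}\,B$. Since $(b+By)/\alpha\in Z$, we get $d(y;Z)\le\|(\alpha I-B)y-b\|/\alpha$, and the conclusion follows from \eqref{inv}. \h

\section{Localization of Solutions to the Generalized Heron Problem}

Fix $\ox\in S$ with $\|x_1-\ox\|\le R$. This point is used only in the analysis. For $x\in X$ and $\delta>0$ define
\begin{equation*}
\omega_i:=\Pi^F_{\Omega_i}(x),\quad z_i:=x-\omega_i,\quad r_i:=\sqrt{T_i(x)^2+\delta^2},\quad w:=\sum_{i=1}^n\frac{\mu_i}{r_i},\quad p_i:=\frac{\mu_i}{wr_i}.
\end{equation*}
The {\em $\delta$-step} from $x$ is
\begin{equation}\label{step}
x^+:=\Pi\Big(x-\frac1\kappa\sum_{i=1}^np_i\nabla\psi(z_i);\Omega\Big).
\end{equation}
It costs one round. For $F=\B$ it reads $x^+=\Pi(\sum_ip_i\omega_i;\Omega)$, which is the smoothed Weiszfeld step of \cite{cl}. Fej\'er inequalities for Weiszfeld's method are known; see \cite{bs}. The point of the next theorem is the extra term containing the numbers $\Delta_i$.

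\begin{Theorem}\label{fejer}{\bf (localizing Fej\'er inequality).} Let $x\in X$ and $\delta>0$. Put $\bar\omega_i:=\Pi^F_{\Omega_i}(\ox)$, $\theta_i:=T_i(\ox)/r_i$ and $\Delta_i:=\|\ox-\bar\omega_i-\theta_iz_i\|$. Then
\begin{equation}\label{fej}
\delta\Big[T(x^+)-\HV+\sum_{i=1}^np_i\Delta_i\Big]\le\frac\kappa2\Big(\|x-\ox\|^2-\|x^+-\ox\|^2\Big)+\delta^2.
\end{equation}
\end{Theorem}
{\bf Proof.} We first bound $T_i$ from above. For any $y\in X$, concavity of the square root and \eqref{infconv} give
\begin{equation*}
\sqrt{T_i(y)^2+\delta^2}\le r_i+\frac{T_i(y)^2-T_i(x)^2}{2r_i}\le r_i+\frac{\psi(y-\omega_i)-\psi(z_i)}{r_i}.
\end{equation*}
By the upper estimate in \eqref{curved},
\begin{equation}\label{up}
T_i(y)\le U_i(y):=r_i+\frac1{r_i}\Big[\la\nabla\psi(z_i),y-x\ra+\frac\kappa2\|y-x\|^2\Big].
\end{equation}

Next we bound $T_i(\ox)$ from below. With $\bar z_i:=\ox-\bar\omega_i$, we claim that
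\begin{equation}\label{slack}
r_iT_i(\ox)\ge\la\nabla\psi(z_i),\bar z_i\ra+\delta\Delta_i.
\end{equation}
If $\theta_i=0$, then $\bar z_i=0$ and both sides vanish. Otherwise let $z':=\bar z_i/\theta_i$. We have $2\psi(z')=r_i^2$ and $2\psi(z_i)=\la\nabla\psi(z_i),z_i\ra=r_i^2-\delta^2$. The lower estimate in \eqref{curved} thus yields
\begin{equation*}
r_i^2\ge\la\nabla\psi(z_i),z'\ra+\tfrac12\delta^2+\tfrac12\|z'-z_i\|^2\ge\la\nabla\psi(z_i),z'\ra+\delta\|z'-z_i\|.
\end{equation*}
Multiplying by $\theta_i$ proves \eqref{slack}. Furthermore, \eqref{opt} gives
\begin{equation*}
\la\nabla\psi(z_i),\bar z_i\ra\ge\la\nabla\psi(z_i),\ox-\omega_i\ra=\la\nabla\psi(z_i),\ox-x\ra+r_i^2-\delta^2,
\end{equation*}
and therefore
\begin{equation}\label{low}
T_i(\ox)\ge r_i+\frac1{r_i}\Big[\la\nabla\psi(z_i),\ox-x\ra-\delta^2+\delta\Delta_i\Big].
\end{equation}

Let $G:=\sum_ip_i\nabla\psi(z_i)$. Since $\ox\in\Omega$, the projection in \eqref{step} satisfies $\la G,x^+-\ox\ra\le\kappa\la x-x^+,x^+-\ox\ra$. Hence
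\begin{equation*}
\la G,x^+-\ox\ra+\frac\kappa2\|x^+-x\|^2\le\frac\kappa2\Big(\|x-\ox\|^2-\|x^+-\ox\|^2\Big).
\end{equation*}
Subtracting \eqref{low} from $U_i(x^+)$ and summing with the weights $\mu_i/w$, we arrive at
\begin{equation}\label{pre}
\frac1w\sum_{i=1}^n\mu_i\big[U_i(x^+)-T_i(\ox)\big]+\delta\sum_{i=1}^np_i\Delta_i\le\frac\kappa2\Big(\|x-\ox\|^2-\|x^+-\ox\|^2\Big)+\delta^2.
\end{equation}
By \eqref{up} the first sum is at least $T(x^+)-\HV\ge0$. Since $1/w\ge\delta$, this proves \eqref{fej}. \h

\begin{Corollary}\label{flats}{\bf (localization by flats).} Suppose that $\Omega_i\subset L_i+\delta\B$ for flats $L_i$ of dimension at most $k$. Then the flats $E_i:=L_i+\R z_i$ have dimension at most $k+1$, and
\begin{equation}\label{star}
\delta\Big[T(x^+)-\HV+\sum_{i=1}^np_i\,d(\ox;E_i)\Big]\le\frac\kappa2\Big(\|x-\ox\|^2-\|x^+-\ox\|^2\Big)+2\delta^2.
\end{equation}
\end{Corollary}
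{\bf Proof.} The point $\bar\omega_i+\theta_iz_i$ lies within distance $\delta$ of $E_i$, so $d(\ox;E_i)\le\Delta_i+\delta$. \h

The point $x^+\in\Omega$, the weights $p_i$ and the flats $E_i$ are computed without knowing $\ox$. Our analysis of the algorithms uses nothing about them except \eqref{star} and the bound on $\dim E_i$.

Suppose now that we know a flat $Z$ with $d(\ox;Z)\le\sigma$. A few steps then dispose of all the directions orthogonal to $Z$ at once. Given $v\in Z$, put $J:=\lceil\kappa\sigma^2/(2\delta^2)\rceil$ and $u^0:=0$, and perform the $\delta$-steps
\begin{equation*}
y^j:=(v+u^{j-1})^+,\quad v^j:=\Pi(y^j;Z),\quad u^j:=y^j-v^j,\qquad j=1,\ldots,J.
\end{equation*}
We call this the {\em sweep at $v$}. If $p_i^j$ and $E_i^j$ are the weights and flats of the $j$th step, the output of the sweep is
\begin{equation*}
y:=\frac1J\sum_{j=1}^Jy^j\in\Omega,\qquad g:=v-\frac1J\sum_{j=1}^Jv^j,\qquad D:=\frac1J\sum_{j=1}^J\sum_{i=1}^np_i^j\,d(\cdot;E_i^j),
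\end{equation*}
together with the affine function
\begin{equation*}
h(\xi):=\kappa\Big(\la g,v-\xi\ra-\tfrac12\|g\|^2\Big),\qquad\xi\in Z.
\end{equation*}

\begin{Proposition}\label{sweep}{\bf (reduction to a flat).} Suppose that the steps satisfy \eqref{star} and that $d(\ox;Z)\le\sigma$. With $\ov:=\Pi(\ox;Z)$, the sweep at any $v\in Z$ satisfies
\begin{equation}\label{sw}
0\le\delta\big[T(y)-\HV+D(\ox)\big]\le h(\ov)+3\delta^2.
\end{equation}
\end{Proposition}
{\bf Proof.} The first inequality holds because $y\in\Omega$. The vectors $\bar u:=\ox-\ov$ and $u^j$ are orthogonal to $Z$, so
\begin{equation*}
\|v+u^{j-1}-\ox\|^2-\|y^j-\ox\|^2=\|v-\ov\|^2-\|v^j-\ov\|^2+\|u^{j-1}-\bar u\|^2-\|u^j-\bar u\|^2.
\end{equation*}
Average \eqref{star} over the $J$ steps. The last two terms above telescope and contribute at most $\kappa\|\bar u\|^2/(2J)\le\delta^2$. By convexity of the squared norm, the first two contribute at most
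\begin{equation*}
\frac\kappa2\Big(\|v-\ov\|^2-\|v-g-\ov\|^2\Big)=h(\ov).
\end{equation*}
Convexity of $T$ on the left-hand side completes the proof. \h

\section{Cutting-Plane Algorithm in the Generalized Heron Problem}

The algorithm works in {\em stages}. The input of a stage is a number $\delta>0$, a flat $Z$ and a compact convex set $K\subset Z$ such that
\begin{equation}\label{state}
d(\ox;Z)\le16\delta\;\mbox{ and }\;\ov:=\Pi(\ox;Z)\in K.
\end{equation}
Put $\eta:=\delta/\sqrt\kappa$ and $W_0:=K+\eta\B_Z$, and proceed as follows.\vspace*{0.05in}

{\bf (a) Cut.} For $t=1,2,\ldots$ let $v_t$ be the centroid of $W_{t-1}$, and let $y_t,g_t,D_t,h_t$ be the output of the sweep at $v_t$ with $\sigma=16\delta$. If
\begin{equation}\label{stop}
\max_{\xi\in K}\;\min_{1\le l\le t}h_l(\xi)\le\delta^2,
\end{equation}
put $\tau:=t$ and go to (b). Otherwise let $W_t:=\{\xi\in W_{t-1}\,|\;\la g_t,v_t-\xi\ra\ge0\}$.

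{\bf (b) Merge.} By \eqref{stop} and the minimax theorem, there are $\lambda_1,\ldots,\lambda_\tau\ge0$ with sum one such that $\sum_t\lambda_th_t\le\delta^2$ on $K$. Put $\hat x:=\sum_t\lambda_ty_t$. Use Lemma~\ref{merge} to find a flat $Z'$ with $d(\cdot;Z')\le2\sum_t\lambda_tD_t$.

{\bf (c) Transfer.} Put $\delta':=\delta/2$ and
\begin{equation*}
K_*:=\big\{\xi\in K\;\big|\;h_t(\xi)\ge-3\delta^2\mbox{ for }t=1,\ldots,\tau\big\},\qquad K':=\Pi(K_*;Z')+16\delta\B_{Z'}.
\end{equation*}
The input of the next stage is $(\delta',Z',K')$.\vspace*{0.05in}

The weights in (b) play the role of an accuracy certificate in the sense of \cite{nor}. A single stage may be long, since $K$ may be much larger than $\delta$. We show that a long stage leaves a correspondingly small set $K'$. Let $\cN(K,r)$ be the least number of closed balls of radius $r$ that cover $K$. If $K\subset Z$, their centers can be taken in $Z$.

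\begin{Lemma}\label{stage}{\bf (one stage).} Suppose that \eqref{state} holds and that the $\delta$-steps satisfy \eqref{star} with flats of dimension at most $k+1$. Then the stage terminates, and:

{\bf (i)} We have $\hat x\in\Omega$, $T(\hat x)-\HV\le4\delta$ and $\dim Z'\le2k+2$. The triple $(\delta',Z',K')$ satisfies \eqref{state}.

{\bf (ii)} With $q:=\dim Z$, we have
\begin{equation}\label{pot}
\cN(K',64\delta')\le(1-1/e)^{\tau-1}\,(65\sqrt\kappa)^q\,\cN(K,64\delta).
\end{equation}
\end{Lemma}
{\bf Proof.} If $q=0$, then $h_1=0$ and $\tau=1$. Let $q\ge1$. We first observe that, whenever $W_t$ is defined,
\begin{equation}\label{ball}
\Big[\xi\in K\;\mbox{ and }\;h_l(\xi)\ge\tfrac12\delta^2\;\mbox{ for }\;l=1,\ldots,t\Big]\Longrightarrow\xi+\eta\B_Z\subset W_t.
\end{equation}
Indeed, this ball lies in $W_0$, and it survives each cut because
\begin{equation*}
\la g_l,v_l-\xi\ra\ge\tfrac12\|g_l\|^2+\tfrac12\eta^2\ge\eta\|g_l\|.
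\end{equation*}
If \eqref{stop} fails at time $t$, then $g_1,\ldots,g_t\ne0$, and $W_t$ contains a ball of radius $\eta$ by \eqref{ball}. The set $W_0$ is covered by $\cN(K,64\delta)$ balls of radius $64\delta+\eta\le65\sqrt\kappa\,\eta$. Theorem~\ref{grunbaum} thus gives
\begin{equation}\label{volume}
1\le\frac{\vol W_t}{\vol(\eta\B_Z)}\le(1-1/e)^t\,(65\sqrt\kappa)^q\,\cN(K,64\delta),
\end{equation}
which also holds for $t=0$. Hence the stage terminates.

To justify (i), average \eqref{sw} with the weights $\lambda_t$. Since $\ov\in K$ and $T$ is convex,
\begin{equation*}
\big[T(\hat x)-\HV\big]+\sum_{t=1}^\tau\lambda_tD_t(\ox)\le4\delta.
\end{equation*}
Both terms are nonnegative, as $\hat x\in\Omega$. This gives the estimate of the value, and also $d(\ox;Z')\le8\delta=16\delta'$. Lemma~\ref{merge} bounds $\dim Z'$. Finally, \eqref{sw} shows that $\ov\in K_*$. Since $\|\ox-\ov\|\le16\delta$ and projections are nonexpansive, $\Pi(\ox;Z')\in K'$.

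Assertion (ii) is clear for $q=0$, when $K'$ is a ball of radius $32\delta'$ in $Z'$. For $q\ge1$ choose $\xi_0\in K$ with $h_l(\xi_0)>\delta^2$ for all $l\le\tau-1$. For each $\xi\in K_*$ the point $\xi':=\frac18\xi+\frac78\xi_0$ belongs to $K$ and satisfies
\begin{equation*}
h_l(\xi')\ge-\tfrac38\delta^2+\tfrac78\delta^2=\tfrac12\delta^2,\qquad l\le\tau-1.
\end{equation*}
Thus $\xi'+\eta\B_Z\subset W_{\tau-1}$ by \eqref{ball}. Take a maximal family of points of $K_*$ whose mutual distances exceed $16\eta$, and let $M$ be its size. The corresponding balls $\xi'+\eta\B_Z$ are disjoint, so $M\le\vol W_{\tau-1}/\vol(\eta\B_Z)$. By maximality, $K_*$ is covered by $M$ balls of radius $16\eta\le16\delta$. Hence $K'$ is covered by $M$ balls of radius $32\delta=64\delta'$. Now \eqref{pot} follows from \eqref{volume} with $t=\tau-1$. \h

We can now prove the upper bound in its general form. At each scale it counts only the dimensions of a target that are visible at that scale.

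\begin{Theorem}\label{upper}{\bf (dimension-free complexity of the generalized Heron problem).} Let the dynamics be $\kappa$-curved, and let $\delta_j:=2^{-j-3}R$. Suppose that we are given flats $L_{ij}$ with
\begin{equation*}
\Omega_i\subset L_{ij}+\delta_j\B\;\mbox{ and }\;\dim L_{ij}\le k_j,\qquad i=1,\ldots,n,\quad j=1,\ldots,s.
\end{equation*}
Then $s$ stages, started from $\delta=\delta_1$ and $Z=K=\{x_1\}$, produce $\hat x\in\Omega$ with $T(\hat x)-\HV\le2^{-s}R$. The total number of rounds is at most
\begin{equation*}
C\kappa\ln(2\kappa)\sum_{j=1}^s(k_j+1),
\end{equation*}
where $C$ is an absolute constant.
\end{Theorem}
{\bf Proof.} Condition \eqref{state} holds initially since $16\delta_1=R$. By Corollary~\ref{flats} and Lemma~\ref{stage}(i), it holds at every stage, and the final error is at most $4\delta_s\le2^{-s}R$.

Let stage $j$ perform $\tau_j$ sweeps in a flat of dimension $q_j$. Then $q_1=0$ and $q_{j+1}\le2k_j+2$. Multiply the inequalities \eqref{pot} over all the stages. The first covering number equals one and the last is at least one, so
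\begin{equation*}
\ln\frac e{e-1}\cdot\sum_{j=1}^s(\tau_j-1)\le\ln(65\sqrt\kappa)\sum_{j=1}^sq_j\le2\ln(65\sqrt\kappa)\sum_{j=1}^s(k_j+1).
\end{equation*}
Each sweep takes $\lceil128\kappa\rceil$ rounds, which gives the stated bound. \h

\begin{Corollary}\label{lowdim}{\bf (targets of dimension at most $k$).} Let each $\Omega_i$ lie in a given flat $L_i$ of dimension at most $k$. Then an $\ve$-solution of \eqref{heron} is found deterministically in $O\big(\kappa\ln(2\kappa)(k+1)\ln(1/\ve)\big)$ rounds. For $F=\B$ this is $O\big((k+1)\ln(1/\ve)\big)$.
\end{Corollary}
{\bf Proof.} Take $L_{ij}=L_i$ and $s=\lceil\log_2(1/\ve)\rceil$ in Theorem~\ref{upper}. \h

Theorem~\ref{upper} also applies to infinite-dimensional targets. If, for instance, each target lies within $2^{-k}R$ of a given $k$-dimensional flat for every $k$, then $O(\ln^2(1/\ve))$ rounds suffice for $F=\B$.

Targets with interior points are covered when they are curved and stay away from the constraint. We call a nonempty closed bounded convex set $Q$ {\em $\varrho$-strongly convex} if $\|c-c'\|\le\varrho\|\nu-\nu'\|$ whenever $\nu$ and $\nu'$ are outer unit normals to $Q$ at $c$ and $c'$. Taking $\nu'=-\nu$ shows that such a set has diameter at most $2\varrho$. Balls and ellipsoids in $\R^m$ are examples. The hypothesis on $\Lambda$ below is a quantitative form of the nonintersection condition of \cite{mns2}.

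\begin{Corollary}\label{round}{\bf (targets curved in all but $k$ directions).} Let $F=\B$ and $\Omega_i=A_i+C_i$. Suppose that $A_i$ is a closed convex subset of a translate of a given linear subspace $Y_i$ of dimension at most $k$, and that $C_i$ is $\varrho_i$-strongly convex. Let $\Lambda\ge0$ satisfy $\varrho_i\le\Lambda\,d(y;\Omega_i)$ for all $y\in\Omega$ and all $i$, and put $\Gamma:=1+2\Lambda$. Then an $\ve$-solution is found in $O\big(\Gamma^2\ln(2\Gamma)(k+1)\ln(1/\ve)\big)$ rounds.
\end{Corollary}
{\bf Proof.} Use the notation of Theorem~\ref{fejer} and its proof, and write $\omega_i=a+c$ and $\bar\omega_i=\bar a+\bar c$ with $a,\bar a\in A_i$ and $c,\bar c\in C_i$. The vectors $z_i$ and $\bar z_i$ are outer normals to $C_i$ at $c$ and $\bar c$. We claim that $\|c-\bar c\|\le2\Lambda\Delta_i$. If one of these normals is zero, then $\Delta_i=\|\bar z_i\|$, and the claim follows from $\|c-\bar c\|\le2\varrho_i\le2\Lambda\|\bar z_i\|$. Otherwise $\theta_i>0$ and
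\begin{equation*}
\|c-\bar c\|\le\varrho_i\Big\|\frac{\bar z_i}{\|\bar z_i\|}-\frac{\theta_iz_i}{\|\theta_iz_i\|}\Big\|\le\frac{2\varrho_i\|\bar z_i-\theta_iz_i\|}{\|\bar z_i\|}\le2\Lambda\Delta_i.
\end{equation*}
The flat $E_i:=\omega_i+Y_i+\R z_i$ contains $\bar a+c+\theta_iz_i$, and so $d(\ox;E_i)\le\Gamma\Delta_i$. Now apply \eqref{fej}, in which $\kappa=1$, to the $(\delta/\Gamma)$-step and multiply by $\Gamma^2$. We see that this step satisfies \eqref{star} with $\Gamma^2$ in place of $\kappa$. The proof of Theorem~\ref{upper} applies with this step and this constant. \h

The method is not tied to fixed weights. Let $\mathcal M$ be a nonempty closed convex set of probability vectors in $\R^n$, and consider the problem
\begin{equation}\label{minimax}
\mbox{minimize }\;T_{\mathcal M}(x):=\max_{\mu\in\mathcal M}\sum_{i=1}^n\mu_iT_i(x)\;\mbox{ subject to }\;x\in\Omega.
\end{equation}
When $\mathcal M$ is the whole simplex, this is the {\em smallest intersecting ball problem} of \cite{mns2,nas}.

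\begin{Corollary}\label{sib}{\bf (smallest intersecting balls and other minimax problems).} Suppose that \eqref{minimax} has a solution within distance $R$ of $x_1$. Replace \eqref{step} by the computation of a saddle point $(x^+,\mu)$ of the function $(y,\mu)\mapsto\sum_i\mu_iU_i(y)$ on $\Omega\times\mathcal M$, where $U_i$ are the explicit quadratics from \eqref{up}. Then Theorem~{\rm\ref{upper}} and Corollary~{\rm\ref{lowdim}} hold for \eqref{minimax}, with this computation taking the place of the projection onto $\Omega$ in each round.
\end{Corollary}
{\bf Proof.} A saddle point exists because the $U_i$ are continuous and strongly convex and $\mathcal M$ is compact. The point $x^+$ minimizes $\sum_i\mu_iU_i$ over $\Omega$, so it is given by \eqref{step} with the weights $\mu$. The derivation of \eqref{pre} used only that $\ox\in\Omega$, so \eqref{pre} holds for a solution $\ox$ of \eqref{minimax}. By the saddle property and \eqref{up}, its first sum is at least $T_{\mathcal M}(x^+)-T_{\mathcal M}(\ox)$. Thus \eqref{star} holds for the convex function $T_{\mathcal M}$, and the rest of the argument is unchanged. \h

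\section{Optimality of the Cutting-Plane Algorithm}

The classical lower bounds for convex minimization \cite{ny} concern local oracles. A projection is not local: projecting a distant point onto the epigraph of a function almost minimizes that function in one call. To deal with such calls we combine the nested cubes of \cite{ny} with hidden orthogonal directions, a device used for proximal oracles in \cite{ws}. Each new inequality defining $\Omega$ gets a slack direction that the algorithm has not seen, so it can move the projection only slightly.

\begin{Lemma}\label{resist}{\bf (a resisting constraint).} Let $q,s\ge1$ be integers, and let $X=\R^q\times Y$ with $\dim Y\ge2qs$. Consider the polyhedra $\Omega\subset[-1,1]^q\times Y$ that meet $\R^q\times\{0\}$. Suppose that a deterministic algorithm accesses any such $\Omega$ by fewer than $qs$ projections of arbitrary points and returns a point $(v,u)\in\Omega$. Then $\|u\|\ge q^{-3/2}2^{-7s}$ for some such $\Omega$.
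\end{Lemma}
{\bf Proof.} We may assume that the algorithm makes exactly $qs-1$ queries, and we treat its output as query number $qs$. Divide the queries into cycles $j=0,\ldots,s-1$ of length $q$. Cycle $j$ has a cube $Q_j=c^j+[-a_j,a_j]^q$, where $a_j:=8^{-j}$ and $c^0:=0$. We construct orthonormal vectors $e_t\in Y$, polyhedral convex functions $f_t\ge0$, and the sets
\begin{equation*}
\Theta_0:=[-1,1]^q\times Y,\qquad\Theta_t:=\big\{(v,u)\in\Theta_{t-1}\;\big|\;f_t(v)\le\la e_1+\dots+e_t,u\ra\big\}.
\end{equation*}

Let $x^t$ be query number $t=jq+l$, where $1\le l\le q$, and abbreviate $c:=c^j$ and $a:=a_j$. Choose $e_t$ orthogonal to $e_1,\ldots,e_{t-1}$ and to the $Y$-components of $x^1,\ldots,x^t$. Let $\tilde x=(\tilde v,\tilde u):=\Pi(x^t;\Theta_{t-1})$. Among the coordinates not yet selected in this cycle, select one, say $i$, with the largest $|\tilde v_i-c_i|$. Choose $\zeta_i=\pm1$ with $\zeta_i(\tilde v_i-c_i)\ge0$, and define
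\begin{equation}\label{ft}
f_t(v):=\frac a{24q}\max\Big\{0,\;\|v-c\|_\infty-a,\;\zeta_i(v_i-c_i)+a\Big(\frac34-\frac l{4q}\Big)\Big\}.
\end{equation}
Answer the query by $x'=(v',u'):=\Pi(x^t;\Theta_t)$. At the end of the cycle put $c^{j+1}:=c-\frac78a(\zeta_1,\ldots,\zeta_q)$. Then $Q_{j+1}\subset Q_j$, and all the functions of cycle $j$ vanish on $Q_{j+1}$. Hence $\Omega:=\Theta_{qs}$ contains $Q_s\times\{0\}$ and belongs to the class in question.

We must check that each answer $x'$ lies in $\Omega$, for then $x'=\Pi(x^t;\Omega)$. The set $\Theta_t$ is invariant under translations by the vectors of $Y$ orthogonal to $e_1,\ldots,e_t$. So the projection onto it changes the $Y$-component only by a combination of $e_1,\ldots,e_t$, and likewise for $\Theta_{t-1}$. It follows that $e_t$ is orthogonal to $\tilde u$ and to $x^t-\tilde x$, and that $e_r\perp u'$ for all $r>t$. By the last fact, it suffices to show that
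\begin{equation}\label{dom}
f_r(v')\le f_t(v')\;\mbox{ for all }\;r>t.
\end{equation}

We have $\la e_1+\dots+e_{t-1},\tilde u\ra\ge0$, so the point $(\tilde v,\tilde u+f_t(\tilde v)e_t)$ lies in $\Theta_t$. Using first that $x'\in\Theta_{t-1}$ and then comparing $x'$ with this point, we get
\begin{equation*}
\|x'-\tilde x\|^2\le\|x^t-x'\|^2-\|x^t-\tilde x\|^2\le f_t(\tilde v)^2.
\end{equation*}
The maximum in \eqref{ft} is at most $3$ on $[-1,1]^q$. Therefore
\begin{equation}\label{move}
\|v'-\tilde v\|_\infty\le\frac a{8q},
\end{equation}
no matter how far away the query was.

Let $r>t$ belong to the same cycle, with selected coordinate $i'$. By \eqref{move} and the choice of $i$,
\begin{equation*}
\zeta_{i'}(v'_{i'}-c_{i'})\le|\tilde v_i-c_i|+\frac a{8q}\le\zeta_i(v'_i-c_i)+\frac a{4q}.
\end{equation*}
The constant in the third entry of \eqref{ft} drops by $a/(4q)$ with each query, so \eqref{dom} holds for this $r$.

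For the later cycles put $b:=\|v'-c\|_\infty$. By \eqref{move}, the third entry of \eqref{ft} at $v'$ is at least $a/2-a/8$. Thus
\begin{equation}\label{pos}
f_t(v')\ge\frac a{24q}\max\Big\{b-a,\frac{3a}8\Big\}\ge\frac a{24q}\cdot\frac{b+a}8.
\end{equation}
If $r$ belongs to a cycle $j'>j$, then $Q_{j'}\subset Q_j$ and $a_{j'}\le a/8$, and so
\begin{equation*}
f_r(v')\le\frac{a_{j'}}{24q}\Big(\|v'-c^{j'}\|_\infty+a_{j'}\Big)\le\frac a{24q}\cdot\frac{b+a}8.
\end{equation*}
This proves \eqref{dom}, and all the answers are projections onto $\Omega$.

The output $(v,u)$ lies in $\Omega$, so it coincides with the answer to the last query. The first inequality in \eqref{pos} with $a=8^{1-s}$ gives
\begin{equation*}
\sqrt{qs}\,\|u\|\ge\la e_1+\dots+e_{qs},u\ra\ge f_{qs}(v)\ge64^{-s}/q.
\end{equation*}
Since $\sqrt s\le2^s$, the lemma follows. \h

\begin{Theorem}\label{lower}{\bf (matching lower bound).} Let $k,N\ge0$ be integers, let $m\ge2N+3(k+1)$, and let $F=\B$ in $\R^m$. Take $x_1=0$, $R=\sqrt{k+1}$, and the two targets
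\begin{equation*}
\{-2\}\times[-1,1]^k\times\{0\}\;\mbox{ and }\;\{2\}\times[-1,1]^k\times\{0\}
\end{equation*}
with equal weights. For every deterministic algorithm that accesses the constraint by at most $N$ projections and returns a feasible point $\hat x$, there is a polyhedron $\Omega$, disjoint from the targets, such that $d(x_1;S)\le R$ and
\begin{equation*}
T(\hat x)-\HV\ge2^{-17}(k+1)^{-4}\,2^{-14N/(k+1)}R.
\end{equation*}
In particular, if $\ve\le2^{-34}(k+1)^{-8}$, then a deterministic algorithm that finds $\ve$-solutions in all dimensions needs at least $\frac1{28}(k+1)\log_2(1/\ve)$ projections onto $\Omega$ in the worst case.
\end{Theorem}
{\bf Proof.} Apply Lemma~\ref{resist} with $q=k+1$ and $s=\lfloor N/q\rfloor+1$, so that $N<qs\le N+q$. For $(v,u)\in\Omega$ the triangle inequality in the plane gives
\begin{equation*}
T(v,u)=\tfrac12\sqrt{(2+v_1)^2+\|u\|^2}+\tfrac12\sqrt{(2-v_1)^2+\|u\|^2}\ge\sqrt{4+\|u\|^2},
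\end{equation*}
and $T(v,0)=2$. Since $\Omega$ meets $[-1,1]^q\times\{0\}$, we have $\HV=2$ and $d(0;S)\le R$. As $\sqrt{4+t^2}-2\ge t^2/5$ for $0\le t\le1$, the error of the output is at least $\frac15q^{-3}2^{-14s}$. This implies the first estimate. For the last assertion, note that $2^{17}q^4\le\ve^{-1/2}$, so an error of at most $\ve R$ forces $2^{-14N/q}\le\ve^{1/2}$. \h

Together with Corollary~\ref{lowdim}, this proves \eqref{main}. For $k=0$ the hard instances are Heron's original two-point problem with the line replaced by a polyhedron. The same lemma shows what happens for the diamond dynamics, whose planar version is studied in \cite{mns2}.

\begin{Example}\label{diamond}{\bf (no dimension-free linear rate for diamond dynamics).} {\rm Let $X=\R^q\times\R^{2q}$, and let $F$ be the unit ball of the $\ell_1$-norm. Take the two points $\pm((1,\ldots,1),0)$ as targets with equal weights, and let $x_1=0$ and $R=\sqrt q$. On $[-1,1]^q\times\R^{2q}$ we have $T(v,u)=q+\|u\|_1$. By Lemma~\ref{resist} with $s=1$, a deterministic algorithm using fewer than $q$ projections has worst-case error at least $2^{-7}q^{-2}R$. Hence any bound that is free of the dimension is at least of order $\ve^{-1/2}$, even for $k=0$.}
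\end{Example}

\section{Implementation of the Cutting-Plane Algorithm}

The centroids and the convex programs of Section~4 live in dimension at most $2k+2$, but they may be expensive for large $k$. They can be avoided by using the ellipsoid method with shallow cuts (see \cite{groetschel}), at the price of a polynomial factor in $k$. We count arithmetic operations, comparisons and square roots of real numbers, and we charge $O(\ell^3)$ operations for diagonalizing a symmetric matrix of order $\ell$.

\begin{Theorem}\label{time}{\bf (running time linear in the number of targets and in the dimension).} Let $X=\R^m$ and $F=\B$. Suppose that each target lies in a flat of dimension at most $k\le m$, given by a point and an orthonormal basis. Then an $\ve$-solution of \eqref{heron} is found deterministically with $O\big((k+1)^5\ln(1/\ve)\big)$ rounds and $O\big(nm(k+1)^6\ln(1/\ve)\big)$ further operations.
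\end{Theorem}
{\bf Proof.} Put $q:=2k+2$. Appending zero coordinates if necessary, assume that $m\ge q$. We maintain numbers $\sigma$ and $\delta:=\sigma/(40q)$, a flat $Z$ of dimension $q$, and an ellipsoid $W\subset Z$ such that
\begin{equation}\label{state2}
d(\ox;Z)\le\sigma\;\mbox{ and }\;\ov+\delta\B_Z\subset W,\;\mbox{ where }\;\ov:=\Pi(\ox;Z).
\end{equation}
Thus $\Phi:=\vol W/\vol(\delta\B_Z)\ge1$ at all times. Initially $\sigma=R$, the flat $Z$ contains $x_1$, and $W=x_1+2R\B_Z$, so that $\Phi=(80q)^q$.

Perform the sweep at the center $v$ of $W$, which takes $800q^2$ rounds, and put $a:=\max_{\xi\in W}\la g,\xi-v\ra$. There are two cases.

Suppose first that $a>8q\delta^2$. By \eqref{sw}, every $\xi\in\ov+\delta\B_Z$ satisfies
\begin{equation*}
\la g,\xi-v\ra\le3\delta^2-\tfrac12\|g\|^2+\delta\|g\|\le4\delta^2<\frac a{2q}.
\end{equation*}
Choose affine coordinates $t\in\R^q$ in which $W$ is the unit ball and $\la g,\xi-v\ra=at_1$. Then $-1\le t_1\le1/(2q)$ on $\ov+\delta\B_Z$. So \eqref{state2} is preserved if we replace $W$ by the ellipsoid
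\begin{equation*}
\|t\|^2+\frac1q(t_1+1)\Big(t_1-\frac1{2q}\Big)\le1.
\end{equation*}
Completing the square and using $q\ln(1+1/q)\ge4/5$, we see that this cut multiplies $\Phi^2$ by at most
\begin{equation*}
\Big(1+\frac3{4q^2}\Big)^q\Big(1+\frac1q\Big)^{-1}\le e^{-1/(20q)}.
\end{equation*}
We make the cut and sweep again.

Suppose now that $a\le8q\delta^2$, in which case the stage ends. By the symmetry of $W$ we have $h(\ov)\le a$, and \eqref{sw} gives
\begin{equation*}
T(y)-\HV+D(\ox)\le(8q+3)\delta\le\sigma/4.
\end{equation*}
Lemma~\ref{merge} applied to $D$ yields a flat $Z'$ with $d(\ox;Z')\le\sigma/2$, which we enlarge to dimension $q$. The set $\Pi(W;Z')+2\sigma\B_{Z'}$ contains $\Pi(\ox;Z')+\delta\B_{Z'}$. Let $b_1\ge\dots\ge b_q\ge\delta$ be the semiaxes of $W$. The ordered semiaxes $b_l'$ of $\Pi(W;Z')$ satisfy $b_l'\le b_l$. Comparing support functions, we see that $\Pi(W;Z')+2\sigma\B_{Z'}$ lies in the ellipsoid $W'$ that has the center and axes of $\Pi(W;Z')$ and the semiaxes
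\begin{equation*}
\sqrt{2(b_l')^2+8\sigma^2}\le120q\,b_l.
\end{equation*}
We start the next stage from $(\sigma/2,Z',W')$. This preserves \eqref{state2} and multiplies $\Phi$ by at most $(240q)^q$.

The point $y$ that ends stage $s=\lceil\log_2(1/\ve)\rceil$ is an $\ve$-solution. Since $\Phi\ge1$, the first $s$ stages contain at most $40sq^2\ln(240q)$ cuts, and hence $O(sq^5)$ rounds. Apart from the projections, a round costs $O(nm+mq)$ operations and an update of the ellipsoid costs $O(mq^2)$. Each of the $s$ applications of Lemma~\ref{merge} involves $800q^2n$ flats and costs $O(nmq^4)$. Adding these up completes the proof. \h

\begin{Example}\label{ex}{\bf (segments, triangles, squares and balls).} {\rm Let the targets be segments, lines, triangles, squares or planar disks, placed arbitrarily in $\R^m$. Then $k\le2$, and projecting onto a target costs $O(m)$ operations. By Theorem~\ref{time}, an $\ve$-solution of the distance version of \eqref{heron} costs $O(nm\ln(1/\ve))$ operations and $O(\ln(1/\ve))$ projections onto $\Omega$. The same holds if some of the targets are $m$-dimensional balls, with given centers, that do not meet $\Omega$. Indeed, replacing such a ball by its center changes $T$ on $\Omega$ by a constant.}
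\end{Example}

We end with two comments on the scope of the results.

\begin{Remark}{\bf (unknown flats and remaining questions).} {\rm

{\bf (i)} For $F=\B$ in $\R^m$, the flats $L_i$ need not be given if randomization is allowed. Find $a\in\Omega_i$ by one projection and start from $L=\{a\}$. Draw a standard Gaussian vector $u$ orthogonal to $L$, and project $a+u$ and $a-u$ onto $\Omega_i$. If one of the projections is a point $\omega\ne a$, then $|\la u,\omega-a\ra|\ge\|\omega-a\|^2>0$. Thus $\omega\notin L$, and we add it to $L$ and repeat. Otherwise $u$ is orthogonal to $\Omega_i-a$, which has probability zero unless $\Omega_i\subset L$. So $2k+3$ projections determine the affine hull of $\Omega_i$ almost surely.

{\bf (ii)} The constants in our algorithms are large, and we make no claim about their practical performance. Theorem~\ref{lower} is proved for deterministic algorithms only. We also do not know the optimal dependence on $\kappa$ in Theorem~\ref{upper}.}
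\end{Remark}

\end{document}
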